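# Beyond Worst-Case Variance: A Kraft Inequality for Unbiased Compression and Its Multilevel Monte Carlo Converse

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased gradient compressors parallelize well, while biased ones are better at exploiting structure. Multilevel Monte Carlo (MLMC) was recently proposed as a way to obtain both advantages. We determine how far any method can go in this direction, input by input. If an unbiased compressor spends $\ell(x)$ expected bits and has variance $v(x)$ on input $x\in\mathbb R^d$, then for every $\lambda>0$,
$$\int \sup_x\, 2^{-\ell(x)}e^{-v(x)/(2\lambda^2)}\varphi_\lambda(y-x)\,dy\le 1,$$
where $\varphi_\lambda$ is the $N(0,\lambda^2I)$ density. Our main theorem is a converse: an MLMC compressor achieves every cost profile satisfying this inequality, at all inputs simultaneously, within a factor $3+\varepsilon$ and a logarithmic additive term. For every convex set with a projection oracle, we give a polynomial-time version that is optimal up to a universal constant. Once the workers jointly send at least $d$ bits, this stateless one-way compressor matches the worst-case aggregation error of every biased, fully interactive protocol, using a constant factor more bits.

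## 1. Introduction

In data-parallel training, workers send compressed gradients to a server, which averages them. Independent unbiased errors cancel in this average, so unbiased compressors benefit directly from additional workers. Biased compressors such as Top-$k$ lack this guarantee. Their advantage is that they spend bits where the gradient has structure.

Zukerman, Hamoud and Levy (2025) proposed combining the two. They arrange biased compressors in levels of increasing accuracy and use MLMC to turn the bias into variance. They optimize the level probabilities for each input and obtain small variance on gradients with quickly decaying entries.

This leaves the limits of the approach open. A compressor cannot be cheap on every input, but which inputs can be cheap together? Could a different debiasing mechanism do much better than MLMC? Which levels suit structure other than sparsity? We answer these questions with three results.

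1. **A characterization of unbiased compressors (Theorem 3.2).** One Gaussian integral decides which input-dependent costs are achievable, up to a dimension-free factor. It plays the role that Kraft's inequality plays in lossless coding. Consequently, every unbiased compressor is matched at every input by an MLMC compressor, up to this factor.

2. **An efficient optimal compressor for every convex set (Theorem 3.5).** The worker sends signs of random projections of a residual, and both sides project onto the set. No logarithmic factor is lost at any rate.

3. **Optimality against bias and interaction (Theorem 4.1).** The inequality holds exactly for unbiased interactive protocols. For biased protocols it holds approximately, with an error that vanishes as the number of workers grows.

### 1.1. Related Work

**Unbiased Compression Methods.** Lower bounds and near-optimal schemes are known for the Euclidean ball or for a uniform relative variance (Suresh et al., 2017; Safaryan et al., 2020; Albasyoni et al., 2020; Chen et al., 2020; Gandikota et al., 2021). Jiang et al. (2026) study exact one-bit minimax problems. Input-dependent optimality is known within restricted families, such as sparsifiers in a given atomic decomposition (Wangni et al., 2018; Wang et al., 2018) and MLMC with given levels (Zukerman et al., 2025). We compare against all compressors and allow arbitrary dependence on the input.

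**Kraft Inequalities and Universal Coding.** Kraft inequalities for lossy coding without unbiasedness appear in Kontoyiannis (2000) and Merhav (2025). Our integral is the penalized form of the integral of Shtarkov (1987); see Grünwald (2007). For a convex set it is the Wills functional, whose role in sequential prediction was developed by Mourtada (2023). The short necessity argument has relatives in Kakade and Ng (2004) and Barron et al. (2008), where random perturbations of a parameter justify a penalty. The main work here is the converse.

**Denoising and Gaussian Processes.** Theis et al. (2022) compress by simulating a sequence of Gaussian channels, each predicted by a denoiser. Pathak and Zhivotovskiy (2026) and Zadik (2026) express Gaussian width as an integral of least-squares risk. Lemma 3.4 is a penalized, discrete form of their identities. Integrated risk has also been used for sub-Gaussian comparison (arXiv:2612.31552). Borst et al. (2021) construct optimal chaining structures in time polynomial in the cardinality of a finite set. Our algorithm runs in time polynomial in the dimension and uses no nets. Its sign step borrows from one-bit compressed sensing (Plan and Vershynin, 2013; Baraniuk et al., 2017).

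**Interactive Lower Bounds.** Barnes et al. (2019) and Barnes and Özgür (2021) treat interactive estimation in parametric models through Fisher information and the van Trees inequality. We borrow the integration by parts behind van Trees to control bias.

## 2. Background

### 2.1. Problem Statement

Throughout, $|\cdot|$ is the Euclidean norm, $G\sim N(0,I_d)$, and $C$ denotes a universal constant.

A *compressor* on a domain $\mathcal X\subseteq\mathbb R^d$ uses a shared random seed $U$ that is independent of the input. For each value of $U$, the encoder maps $x$ to a word in a prefix-free set, and the decoder maps the word to $Y\in\mathbb R^d$. Private coins can be included in $U$. All maps are measurable.

Let $\ell(x)$ be the expected number of bits and let $v(x)=\mathbb E|Y-x|^2$. The compressor is *unbiased* if $\mathbb EY=x$ for every $x\in\mathcal X$. Its *cost* at scale $\lambda>0$ is
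$$\operatorname{cost}_\lambda(x)=\ell(x)\ln2+\frac{v(x)}{2\lambda^2},\tag{1}$$
and is $+\infty$ outside $\mathcal X$.

### 2.2. Training with Compressed Gradients

Suppose $M$ workers minimize an $L$-smooth function $f=\frac1M\sum_if_i$ with initial suboptimality $\Delta$. At step $t$, worker $i$ draws an unbiased estimate $g_{t,i}$ of $\nabla f_i(x_t)$ with variance at most $\sigma_g^2$, and applies an unbiased compressor. Workers act independently. For a step size $\gamma\le1/L$, parallel SGD satisfies (Ghadimi and Lan, 2013; Zukerman et al., 2025, Theorem 2.3)
$$\frac1T\sum_t\mathbb E|\nabla f(x_t)|^2\le\frac{2\Delta}{\gamma T}+\frac{\gamma L}{M}\Big(\sigma_g^2+\frac1{MT}\sum_{t,i}\mathbb E\,v(g_{t,i})\Big).\tag{2}$$
The expected communication is $\sum_{t,i}\mathbb E\,\ell(g_{t,i})$. Thus (1) is the Lagrangian for trading communication against the compression term in (2), and $\lambda$ sets the exchange rate.

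### 2.3. Multilevel Monte Carlo Methods

We use the coupled-sum form of MLMC (McLeish, 2011; Rhee and Glynn, 2015). It keeps all increments up to a random level, whereas Zukerman et al. (2025) keep a single increment.

**Lemma 2.1.** *Let $a_0,a_1,\dots$ be random estimates of $x$. Let $\tau\in\{0,1,\dots\}$ be independent of them, with $p_l=\mathbb P(\tau\ge l)$ strictly decreasing to zero. Put*
$$Y=a_0+\sum_{l=1}^{\tau}\frac{a_l-a_{l-1}}{p_l},\qquad V=\sum_{l\ge0}\Big(\frac1{p_{l+1}}-\frac1{p_l}\Big)\mathbb E|a_l-x|^2.\tag{3}$$
*If $V<\infty$, then $\mathbb EY=x$ and $\mathbb E|Y-x|^2=V$.*

App. A recalls the proof.

## 3. Optimal Multilevel Monte Carlo Compression

A compressor exploits structure by making some inputs cheaper than others. We therefore ask:

> *Which functions of the input can be the cost of an unbiased compressor?*

**Definition 3.1.** The *Kraft integral* of $J:\mathbb R^d\to[0,\infty]$ is
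$$Z_\lambda(J)=\int_{\mathbb R^d}\sup_x e^{-J(x)}\varphi_\lambda(y-x)\,dy.$$
For a nonempty compact set $K$, let
$$\Lambda_\lambda(K)=\ln\int\sup_{x\in K}\varphi_\lambda(y-x)\,dy.$$

**Theorem 3.2.** *Fix $d\ge1$ and $\lambda>0$.*

*(a) Every unbiased compressor satisfies $Z_\lambda(\operatorname{cost}_\lambda)\le1$.*

*(b) Conversely, suppose $Z_\lambda(J)\le1$ and $0<\varepsilon\le1$. There is an unbiased MLMC compressor on $\{J<\infty\}$ such that, for every $x$,*
$$\operatorname{cost}_\lambda(x)\le(3+\varepsilon)J(x)+2\ln(1+J(x))+6.\tag{4}$$

*(c) The right side of (4) cannot be replaced by $cJ+o(J)$, uniformly in $d$, for any $c<\sqrt{\pi/2}$.*

The proof is in App. C. No convexity, symmetry or regularity of $J$ is assumed.

For a lossless code on a finite domain, letting $\lambda\to0$ in (a) gives the classical inequality $\sum_x2^{-\ell(x)}\le1$. For lossy codes, unbiasedness is essential. Always outputting zero costs at most $1/2$ on the unit ball at $\lambda=1$, whereas Jensen's inequality shows that $\Lambda_1$ of the ball is at least $\mathbb E|G|-1/2\asymp\sqrt d$.

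Applying (b) to the cost of a given compressor shows that MLMC is a universal debiasing mechanism.

**Corollary 3.3.** *For every unbiased compressor and every $\lambda$, there is an MLMC compressor satisfying (4) at every input, with $J$ equal to the cost of the given compressor.*

### 3.1. MLMC-Compression Using Denoisers

We describe the construction for $\lambda=1$. As App. C shows, we may assume that $J$ is lower semicontinuous with compact sublevel sets. For $s\ge1$, define the denoiser
$$D_s(y)\in\arg\min_z\Big\{\frac s2|y-z|^2+J(z)\Big\},$$
with ties broken lexicographically. The levels are the biased estimates $D_s(x+G/s)$ for increasing $s$. The weight on the squared error is $s$, rather than the likelihood weight $s^2$. This choice makes the risks telescope.

**Lemma 3.4.** *Suppose $Z_1(J)\le1$ and $J(x)<\infty$. Define*
$$g(y)=\sup_ze^{-J(z)}\varphi_1(y-z),\qquad \kappa=\mathbb E\ln\frac{\varphi_1(G)}{g(x+G)},\qquad \rho(s)=\mathbb E|D_s(x+G/s)-x|^2.$$
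*Then $\kappa\ge0$, and every sequence $1=s_0<s_1<\cdots$ satisfies*
$$\sum_{l\ge1}(s_l-s_{l-1})\rho(s_l)\le2\big(J(x)-\kappa\big).$$

The proof is in App. B. The encoder conveys increasingly accurate Gaussian observations of $x$, and reaches noise level $1/s$ with probability $1/s$. The first observation costs at most $\kappa$ in relative entropy. Each later one is coded relative to the current denoised estimate. The sum in Lemma 3.4 then controls both the remaining communication and the variance.

### 3.2. MLMC-Compression Using Projections and Signs

The general construction uses an inefficient channel simulation. For a compact convex set $K$, sign measurements can replace it.

Let $\Pi$ be the Euclidean projection onto $K$. We assume a deterministic oracle satisfying $|\widetilde\Pi(y,\sigma)-\Pi(y)|\le\sigma$. Running time counts real arithmetic operations and Gaussian samples.

---

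**Algorithm 1: Projected Sign MLMC**

**Input:** $x\in K$ (known to the worker) and a scale $\lambda$. Put $\sigma_l=\lambda2^{-l}$ for $l\in\mathbb Z$, and $o=\widetilde\Pi(0,\lambda)$.

**Shared:** independent standard Gaussian vectors $G$ and $G_{l,j}$, and an independent $\tau\ge0$ with $\mathbb P(\tau\ge l)=2^{-l}$.

1. The worker sends, in unary, the least integer $k\ge0$ with $|x-o|\le\sigma_{-k}$.
2. Both sides set $y_{-k}=o+\sigma_{-k}G$ and $a_{-k}=\widetilde\Pi(y_{-k},\sigma_{-k})$.
3. For $l=-k+1,\dots,\tau$:
   - The worker computes $\mu_l=\frac{\sqrt3}{2\sigma_l}(x-a_{l-1})$, its direction $u_l$ (a fixed unit vector if $\mu_l=0$), and $n_l=\lfloor\pi|\mu_l|^2/2\rfloor+1$.
   - The worker sends $n_l$ in unary, followed by $\epsilon_{l,j}=\operatorname{sign}\langle G_{l,j},u_l\rangle$ for $j\le n_l$.
   - Both sides compute
   $$H_l=\frac1{\sqrt{n_l}}\sum_{j\le n_l}\epsilon_{l,j}G_{l,j},\qquad y_l=\tfrac14y_{l-1}+\tfrac34a_{l-1}+\tfrac{\sqrt3}2\sigma_lH_l,\qquad a_l=\widetilde\Pi(y_l,\sigma_l).$$
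4. The server outputs $Y=a_0+\sum_{l=1}^\tau2^l(a_l-a_{l-1})$.

---

**Theorem 3.5.** *Let $K$ be compact and convex, and write $\Lambda=\Lambda_\lambda(K)$. For every $x\in K$, Algorithm 1 is exactly unbiased and*
$$\ell(x)\le C(1+\Lambda),\qquad v(x)\le\lambda^2(24\Lambda+48).$$
*In expectation it uses $O(d(1+\Lambda))$ operations and $O(1+\ln(1+\operatorname{diam}K/\lambda))$ oracle calls. Moreover, $\Lambda\le d\ln(1+\operatorname{diam}K/\lambda)$.*

By Theorem 3.2(a), every unbiased compressor on $K$ has worst-case cost at least $\Lambda$. Algorithm 1 is therefore optimal up to a universal constant whenever $\Lambda\ge1$.

The proof is in App. E. Lemma 3.4 handles the levels finer than $\lambda$. The coarser levels require the following geometric inequality, proved in App. D.

**Lemma 3.6.** *For every compact convex $K$, every $x\in K$ and every $\sigma>0$,*
$$\frac{\mathbb E|\Pi(x+\sigma G)-x|^2}{\sigma^2}\le-3\sigma\frac{d}{d\sigma}\Lambda_\sigma(K).$$

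The algorithm also achieves input-dependent costs.

**Corollary 3.7.** *Suppose $Z_\lambda(J)\le1$ and the sets $K_j=\{J\le j\}$ are compact and convex. Given oracles for $J$ and for projection onto these sets, one can achieve cost at most $C(1+J(x))$ with $O(d(1+J(x)))$ expected operations and oracle calls.*

Indeed, $Z_\lambda(J)\le1$ implies $\Lambda_\lambda(K_j)\le j$. Send $j=\lfloor J(x)\rfloor+1$ in unary and run Algorithm 1 on $K_j$.

### 3.3. Special Case Analysis

Let $w(K)=\mathbb E\sup_{x\in K}\langle G,x\rangle$ be the Gaussian width. McMullen's inequality states that $\Lambda_\lambda(K)\le w(K)/\lambda$ for compact convex $K$ (McMullen, 1991; see Mourtada, 2023). With $\lambda=w(K)/R$ and $R\ge1$, Algorithm 1 therefore uses $O(R)$ bits and has variance $O(w(K)^2/R)$. This gives variance

- $O(d/R)$ on the Euclidean unit ball;
- $O(\ln(2d)/R)$ on the $\ell_1$ unit ball;
- $O(n/R)$ on the nuclear-norm unit ball of $n\times n$ matrices.

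Zukerman et al. (2025) consider sorted magnitudes $e^{-r(j-1)/2}$, normalized here to have largest entry one. For $1/d\le r\le1$, let $K$ be the convex hull of all such vectors. The $j$-th largest Gaussian magnitude has mean $O(\sqrt{\ln(2d/j)})$, so $w(K)^2=O(r^{-2}\ln(2rd))$. The relative variance on these vectors is then $O(\ln(2rd)/(rR))$ with $O(R)$ *bits*. Their bound is $O(1/(rs))$ with $s$ transmitted *entries*, each requiring a value and an index.

## 4. Convergence and Parallelization

Independent unbiased compression is only one way to aggregate. In a general *protocol*, workers holding $x_1,\dots,x_M$ write bits on a public board. Each bit may depend on the speaker's input, the board and the seed $U$. The board and $U$ determine the next speaker, the stopping time and the output $Y$. Server broadcasts are therefore free.

In this section, $\ell$ is the expected total number of bits and $v=\mathbb E|Y-\sum_ix_i|^2$. Both are functions of the inputs.

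**Theorem 4.1.**

*(a) If an unbiased protocol satisfies $\ell\ln2+v/(2\lambda^2)\le\sum_iJ(x_i)$ on all inputs, then $Z_\lambda(J)\le1$.*

*(b) Let $\eta>0$. If an arbitrary protocol satisfies $\ell\ln2+(1+\eta)v/(2\lambda^2)\le\sum_iJ(x_i)$ on all inputs, then*
$$\ln Z_\lambda(J)\le\frac d{\sqrt{\eta M}}.$$

*(c) For compact convex $K$, every protocol satisfies*
$$\sup_{K^M}\Big(\ell\ln2+\frac v{\lambda^2}\Big)\ge\frac M2\Lambda_\lambda(K)-8d.$$

The proof is in App. F. In (b), the function $J+d/\sqrt{\eta M}$ satisfies the Kraft inequality, so Theorem 3.2(b) applies to it. With sufficiently many workers, stateless MLMC thus reproduces any such additive guarantee of a biased interactive protocol, up to constants.

For a compact convex $K$ with more than one point, choose $\lambda_R$ so that $\Lambda_{\lambda_R}(K)=20R$. This scalar is fixed in advance and does not depend on the inputs.

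**Corollary 4.2.** *Let $R\ge1$ and $MR\ge d$. Every protocol with $\ell\le MR$ on $K^M$ has worst-case error $v\ge MR\lambda_R^2$. If each worker averages a universal number of independent runs of Algorithm 1 at scale $\lambda_R$, then $\ell\le CMR$ and $v\le MR\lambda_R^2$ on all of $K^M$. Against unbiased protocols, the condition $MR\ge d$ can be dropped.*

The threshold has the right order. On the unit ball with $R\ll d$, Theorem 4.1(a) at $\lambda=\sqrt d/(4R)$ forces $v=\Omega(Md/R)$ for unbiased protocols. Outputting zero gives $v\le M^2$, which is much smaller when $MR\ll d$.

Substituting into (2) and optimizing the step size gives a training guarantee.

**Corollary 4.3.** *If the stochastic gradients lie in $K$, then for every $M$ and $R\ge1$, parallel SGD with $O(R)$ expected bits per worker and step achieves*
$$\frac1T\sum_t\mathbb E|\nabla f(x_t)|^2=O\left(\frac{L\Delta}T+\sqrt{\frac{L\Delta(\sigma_g^2+R\lambda_R^2)}{MT}}\right).$$
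*Here $R\lambda_R^2\le w(K)^2/R$, by McMullen's inequality.*

## 5. Conclusions

One Gaussian integral governs the input-dependent cost of unbiased compression, and MLMC over denoisers attains it up to a dimension-free factor. For convex structure, projections and sign bits suffice.

The results count expected bits and use shared randomness. The lower bounds concern one aggregation step, so they do not exclude gains from error feedback across training steps. We have not optimized the constants of Algorithm 1 or tested it experimentally. The best factor in Theorem 3.2 lies between $\sqrt{\pi/2}$ and $3$, and we leave its value open.

---

In the appendices we rescale so that $\lambda=1$, except in App. F.4, and write $\varphi=\varphi_1$.

## A. Proof of Lemma 2.1

The sequence $B_l=\mathbf 1\{\tau\ge l\}/p_l$ is a martingale that starts at one and is eventually zero. Its increments have mean zero and second moments $1/p_{l+1}-1/p_l$. Summation by parts gives
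$$Y-x=\sum_{l\ge0}(B_{l+1}-B_l)(x-a_l).$$
Since $\tau$ is independent of $(a_l)$, the terms are centered and orthogonal in $L^2$. Their squared norms sum to $V$. The series therefore converges in $L^2$, and both claims follow. ∎

## B. Proof of Lemma 3.4

Define
$$\Psi(s)=\mathbb E\sup_z\Big\{\langle G,z-x\rangle-\frac s2|z-x|^2-J(z)\Big\}.$$
Taking $z=x$ and using $J\ge0$ gives $-J(x)\le\Psi(s)\le d/(2s)$. Expanding the Gaussian densities gives $\Psi(1)=-\kappa$. By Jensen's inequality, $-\kappa\le\ln\int g\le0$.

Completing the square shows that the supremum at $s$ is attained by $z=D_s(x+G/s)$. Using this same $z$ at $s'<s$ yields
$$\Psi(s')\ge\Psi(s)+\tfrac12(s-s')\rho(s).$$
Sum over consecutive pairs $s_{l-1}<s_l$ and use $\Psi\ge-J(x)$. ∎

## C. Proof of Theorem 3.2

### C.1. Necessity

Let $Y(U,w)$ be the decoding of a word $w$, and let $\operatorname{len}(w)$ be its length. Define
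$$q(y)=\mathbb E_U\sum_w2^{-\operatorname{len}(w)}\varphi(y-Y(U,w)).$$
The classical Kraft inequality gives $\int q\le1$. Fix $x$ and keep only the word $W$ sent on input $x$. By Jensen's inequality,
$$q(y)\ge\mathbb E\big[2^{-\operatorname{len}(W)}\varphi(y-Y)\big]\ge(2\pi)^{-d/2}\exp\Big(-\ell(x)\ln2-\tfrac12\mathbb E|y-Y|^2\Big).$$
Unbiasedness gives $\mathbb E|y-Y|^2=|y-x|^2+v(x)$. Hence $q(y)\ge e^{-\operatorname{cost}_1(x)}\varphi(y-x)$ for all $x$ and $y$. Take the supremum over $x$ and integrate. ∎

### C.2. Channel Simulation

We use the Poisson representation of Li and El Gamal (2018) and Li and Anantharam (2021), and include the short argument.

**Lemma C.1.** *Let $Q$ be a public law on a standard Borel space. An encoder that knows a law $P$ with $\mathsf D=\mathrm{KL}(P\|Q)<\infty$ can give the decoder an exact sample of $P$, using $\ell$ expected bits, where*
$$\ell\ln2\le\mathsf D+2\ln(1+\mathsf D)+4\ln2.$$
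*The decoder does not depend on $P$.*

*Proof.* Share the arrival times $T_1<T_2<\cdots$ of a unit-rate Poisson process, with independent marks $\Xi_i\sim Q$. Put $r=dP/dQ$ and $I=\arg\min_iT_i/r(\Xi_i)$.

The points $(T_i/r(\Xi_i),\Xi_i)$ form a Poisson process of intensity $dt\otimes P$. Thus $\Xi_I\sim P$, and $T_I/r(\Xi_I)$ is an independent standard exponential variable. Given the winning point, the others form the original process restricted to the region in which they lose. The expected number arriving earlier is therefore at most $T_I$. Hence $\mathbb E[I\mid\Xi_I]\le1+r(\Xi_I)$, and
$$\mathbb E\ln I\le\mathbb E_P\ln(1+r)=\mathsf D+\mathbb E_P\ln(1+1/r)\le\mathsf D+\ln2.$$
Send $I$ with the Elias delta code, whose length is at most $\log_2I+2\log_2(1+\log_2I)+1$. Jensen's inequality gives the bound. ∎

### C.3. Achievability

Assume $J\not\equiv\infty$. Replacing $J$ by its lower semicontinuous envelope lowers $J$ and leaves $g$ unchanged. Every sublevel set is bounded: otherwise, infinitely many disjoint unit balls would each contribute a fixed positive amount to $\int g$. The sublevel sets are therefore compact, and $D_s$ is well defined.

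**Construction.** Put
$$h=\frac{\varepsilon}{6d},\qquad s_l=1+lh,\qquad t_l=s_l^2-s_{l-1}^2,\qquad p_l=\frac1{s_l}.$$
For input $x$, take independent observations $y_0\sim N(x,I)$ and $w_l\sim N(x,I/t_l)$ for $l\ge1$. Define
$$y_l=\frac{s_{l-1}^2y_{l-1}+t_lw_l}{s_l^2}\sim N(x,I/s_l^2),\qquad a_l=D_{s_l}(y_l).$$
Draw an independent $\tau$ with $\mathbb P(\tau\ge l)=p_l$. Let $P_x$ be the law of the finite record $(\tau,y_0,w_1,\dots,w_\tau)$. This record determines the estimator (3).

Define a reference law $Q$ on records as follows. Draw $\tau$ as above, draw $y_0$ with density $g/\int g$, and successively draw $w_l\sim N(a_{l-1},I/t_l)$. This law does not depend on $x$. The compressor conveys a sample of $P_x$ by Lemma C.1 and outputs (3).

**Variance.** Comparing $D_1(x+G)$ with the candidate $x$ gives
$$|x+G-D_1(x+G)|^2\le|G|^2+2J(x).$$
Thus $\rho(1)\le4d+4J(x)$. Lemma 3.4 now gives
$$V:=h\sum_{l\ge0}\rho(s_l)\le2(J(x)-\kappa)+\tfrac23\varepsilon(1+J(x)).\tag{5}$$
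Since $1/p_{l+1}-1/p_l=h$, Lemma 2.1 shows that the output is unbiased with variance $V$.

**Communication.** The first observation has relative entropy $\kappa+\ln\int g\le\kappa$. The chain rule and $t_l\le2hs_l$ give
$$\mathsf D:=\mathrm{KL}(P_x\|Q)\le\kappa+\sum_{l\ge1}p_l\frac{t_l}2\rho(s_{l-1})\le\kappa+V.$$
By (5) and $\kappa\ge0$,
$$\mathsf D+V/2\le3J(x)+\varepsilon(1+J(x)),\qquad 1+\mathsf D\le3(1+J(x)).$$
Lemma C.1 yields (4), because $1+2\ln3+4\ln2<6$. ∎

### C.4. A Lower Bound on the Factor

Let $J=d\ln(1+t\sqrt{2/\pi})$ on $[-t,t]^d$ and $J=\infty$ elsewhere. Integrating coordinate by coordinate gives $Z_1(J)=1$.

Apply any unbiased compressor to $t\xi$, where $\xi$ is a uniform sign vector. For fixed $y$ we have $\mathbb Ee^{\langle\xi,y\rangle-|y|^2/2}\le1$. Summing over words as in App. C.1 gives
$$\mathbb E\big[2^{-\operatorname{len}(W)}e^{\langle\xi,Y\rangle-|Y|^2/2}\big]\le1.$$
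Jensen's inequality and unbiasedness imply $\mathbb E\operatorname{cost}_1(t\xi)\ge d(t-t^2/2)$. As $t\to0$ and $td\to\infty$, we have $J\to\infty$, and the ratio of this bound to $J$ tends to $\sqrt{\pi/2}$. ∎

## D. Proof of Lemma 3.6

By translation and scaling, assume $x=0\in K$ and $\sigma=1$. Let $y$ have density proportional to $e^{-\operatorname{dist}(y,K)^2/2}$, and put $n=n(y)=y-\Pi(y)$. Differentiating under the integral gives
$$\delta:=-\frac d{d\sigma}\Lambda_\sigma(K)\Big|_{\sigma=1}=d-\mathbb E|n|^2.$$
Since $n$ is the gradient of $\operatorname{dist}(\cdot,K)^2/2$, integration by parts gives
$$\mathbb E\langle n,\psi(y)\rangle=\mathbb E\operatorname{div}\psi(y)\tag{6}$$
for every Lipschitz vector field $\psi$. Taking $\psi(y)=y$ and then $\psi=\Pi$, we obtain
$$\delta=\mathbb E\langle n,\Pi(y)\rangle=\mathbb E\operatorname{tr}\nabla\Pi(y).$$

Define the convex function $F(u)=\sup_{z\in K}\{\langle u,z\rangle-|z|^2/2\}$. It satisfies $\nabla F=\Pi$, and $0\preceq\nabla\Pi\preceq I$ almost everywhere. The vector $n$ is an outer normal of $K$ at $\Pi(y)$, so
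$$\mathbb EF(n)\le\mathbb E\sup_{z\in K}\langle n,z\rangle=\mathbb E\langle n,\Pi(y)\rangle=\delta.\tag{7}$$

We compare $n$ with an independent $G$ by Gaussian interpolation. This use of (6) follows the Stein kernel construction of Fathi (2019). For $0<t<1$, let
$$N_t=\sqrt t\,n+\sqrt{1-t}\,G,\qquad A_t=\mathbb E[\nabla\Pi(N_t)\mid y].$$
Then $0\preceq A_t\preceq I$. The map $u\mapsto\mathbb E\,\Pi(u+\sqrt{1-t}\,G)$ is smooth and Lipschitz. Applying (6) to its composition with $\sqrt t\,n(y)$ gives
$$\mathbb E\langle\Pi(N_t),n\rangle=\sqrt t\,\mathbb E\operatorname{tr}\big(A_t(I-\nabla\Pi(y))\big).$$
Gaussian integration by parts gives $\mathbb E\langle\Pi(N_t),G\rangle=\sqrt{1-t}\,\mathbb E\operatorname{tr}A_t$. Therefore
$$\frac d{dt}\mathbb EF(N_t)=-\frac12\mathbb E\operatorname{tr}\big(A_t\nabla\Pi(y)\big)\ge-\frac\delta2.$$
Together with (7), this yields $\mathbb EF(G)\le3\delta/2$.

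Finally, $0\in K$ implies $\langle G-\Pi(G),\Pi(G)\rangle\ge0$, so $F(G)\ge|\Pi(G)|^2/2$. Hence $\mathbb E|\Pi(G)|^2\le3\delta$. ∎

## E. Proof of Theorem 3.5

**Step 1: The ideal risks are summable.** Put
$$r(\sigma)=\mathbb E|\Pi(x+\sigma G)-x|^2,\qquad m_l=r(\sigma_l)/\sigma_l^2,\qquad p_l=\min(1,2^{-l}).$$
The point $\Pi(x+\sigma G)$ maximizes $\langle G,z-x\rangle-|z-x|^2/(2\sigma)$ over $K$. Adding the optimality inequalities for two values of $\sigma$ shows that $r$ is nondecreasing. Thus $\int_{\sigma_l}^{2\sigma_l}r(\sigma)\sigma^{-3}d\sigma\ge\frac38m_l$, and Lemma 3.6 gives
$$\sum_{l\le0}m_l\le\frac83\int_1^\infty\frac{r(\sigma)}{\sigma^3}\,d\sigma\le8\Lambda.$$

Next apply Lemma 3.4 with $s_l=2^l$, and with $J$ equal to $\Lambda$ on $K$ and infinite elsewhere. Here $Z_1(J)=1$ and $D_s=\Pi$, so $\sum_{l\ge1}2^{-l}m_l\le4\Lambda$. Altogether,
$$\sum_{l\in\mathbb Z}p_lm_l\le12\Lambda.\tag{8}$$

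**Step 2: Signs approximate a Gaussian observation.** For the analysis, continue the loop forever, independently of $\tau$. Condition on the levels before $l$.

The signs depend only on the components of the $G_{l,j}$ along $u_l$. Hence $H_l=\xi u_l+G^\perp$, where $G^\perp$ is standard Gaussian on $u_l^\perp$ and is independent of
$$\xi=n_l^{-1/2}\sum_{j\le n_l}|\langle G_{l,j},u_l\rangle|.$$
Introduce an independent $\zeta\sim N(0,1)$ and set $N_l=G^\perp+\zeta u_l$. Then $N_l$ is standard Gaussian, independent of the past, and
$$H_l=\mu_l+N_l+E_l,\qquad E_l=(\xi-|\mu_l|-\zeta)u_l.$$
We have $\mathbb E\xi=\sqrt{2n_l/\pi}$ and $\operatorname{Var}\xi=1-2/\pi$. Also $|\mu_l|^2\le2n_l/\pi\le|\mu_l|^2+2/\pi$. It follows that
$$\mathbb E|E_l|^2\le2/\pi+(1-2/\pi)+1=2.$$

**Step 3: The errors do not accumulate.** The update rule reads
$$\frac{y_l-x}{\sigma_l}=\frac12\cdot\frac{y_{l-1}-x}{\sigma_{l-1}}+\frac{\sqrt3}2(N_l+E_l).$$
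By induction, $(y_l-x)/\sigma_l=\widehat G_l+R_l$, where $\widehat G_l=\frac12\widehat G_{l-1}+\frac{\sqrt3}2N_l$ is standard Gaussian and
$$\|R_{-k}\|_{L^2}\le1,\qquad\|R_l\|_{L^2}\le\tfrac12\|R_{l-1}\|_{L^2}+\tfrac12\sqrt6.$$
Thus $\|R_l\|_{L^2}\le\sqrt6$. Since $\Pi$ is $1$-Lipschitz and the oracle error is at most $\sigma_l$,
$$\mathbb E|a_l-x|^2\le\sigma_l^2\big(\sqrt{m_l}+\sqrt6+1\big)^2\le\sigma_l^2(2m_l+24).\tag{9}$$

**Step 4: Variance.** By (8) and (9),
$$\sum_{l\ge0}2^l\,\mathbb E|a_l-x|^2\le\sum_{l\ge0}2^{-l}(2m_l+24)\le24\Lambda+48.$$
Lemma 2.1 gives exact unbiasedness and the variance bound.

**Step 5: Bits and time.** Level $l$ uses $2n_l\le\pi|\mu_l|^2+2$ bits and is executed with probability $p_l$. By (9), $\mathbb E|\mu_l|^2\le6m_{l-1}+72$. Using $p_l\le p_{l-1}$, $\sum_{l>-k}p_l=k+1$ and (8), we obtain
$$\ell(x)\le k+1+\sum_{l>-k}p_l(19m_{l-1}+229)\le228\Lambda+230(k+1).$$

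Let $b=\operatorname{diam}K$. The set $K$ contains a segment of length $b$ and lies in a cube of side $b$. Direct integration over these two sets gives
$$\ln\big(1+b/\sqrt{2\pi}\big)\le\Lambda\le d\ln\big(1+b/\sqrt{2\pi}\big).\tag{10}$$
Since $|x-o|\le b+1$, we have $k\le1+\log_2(1+b)\le3+2\Lambda$. This proves the bound on $\ell$.

Each sign and each level costs $O(d)$ operations. Each side makes $k+\tau+2$ oracle calls, and $\mathbb E\tau=1$. ∎

## F. Proofs of Theorem 4.1 and Corollary 4.2

### F.1. A Family of Hard Inputs

The integrand of $Z_1(J)$ is a supremum of continuous functions on $\mathbb R^d$, so it equals the supremum of a countable subfamily. By monotone convergence, it suffices to prove (a) and (b) when $J$ is finite only on a finite set. For (c), take $J=0$ on $K$ and $J=\infty$ elsewhere, and assume that the supremum in the statement is finite.

In each case, $J$ is bounded on a compact domain, and the protocol has bounded mean squared error there.

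Let $a(y)$ minimize $J(z)+|y-z|^2/2$, and let $\phi(y)$ be the minimum value. Put
$$n(y)=y-a(y),\qquad Z=Z_1(J),\qquad q(y)=\frac{e^{-\phi(y)}}{(2\pi)^{d/2}Z},\qquad\Gamma(\theta)=\ln\mathbb E_qe^{\langle\theta,n\rangle}.$$
Using $a(y)$ as a candidate at $y-\theta$ gives
$$\phi(y-\theta)\le\phi(y)-\langle\theta,n(y)\rangle+|\theta|^2/2.\tag{11}$$
Exponentiating and integrating yields $\Gamma(\theta)\le|\theta|^2/2$. Letting $\theta\to0$ shows $\mathbb E_qn=0$, and Jensen's inequality then gives $\Gamma\ge0$.

Define $q_\theta=qe^{\langle\theta,n\rangle-\Gamma(\theta)}$ and $m_\theta=\mathbb E_{q_\theta}n$. Draw $y_1,\dots,y_M$ independently from $q_\theta$, and give worker $i$ the input $X_i=a(y_i)$. Write
$$e=\sum_iX_i-Y,\qquad S=\sum_i\big(n(y_i)-m_\theta\big).$$

### F.2. The Basic Inequality

Fix $\theta$. Let $\mathcal T$ consist of $U$ and the final board, and put $\hat y_i=\mathbb E_\theta[y_i\mid\mathcal T]$.

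For fixed $U$, the inputs leading to a given board form a product set. The $y_i$ therefore remain independent given $\mathcal T$. Since conditional expectation minimizes squared error,
$$\begin{aligned}\sum_i\mathbb E_\theta|y_i-\hat y_i|^2&=\mathbb E_\theta\Big|\sum_i(y_i-\hat y_i)\Big|^2\le\mathbb E_\theta\Big|\sum_iy_i-Y-Mm_\theta\Big|^2\\&=\mathbb E_\theta|e|^2+2\mathbb E_\theta\langle e,S\rangle+M\big(\mathbb E_\theta|n|^2-|m_\theta|^2\big).\end{aligned}\tag{12}$$

Let $\mathsf h$ denote differential entropy. The source coding bound, independence of the $y_i$, and comparison with a unit Gaussian centered at $\hat y_i$ give
$$\mathbb E_\theta\ell\ln2\ge\sum_iI(y_i;\mathcal T)\ge M\mathsf h(q_\theta)-\frac{Md}2\ln(2\pi)-\frac12\sum_i\mathbb E_\theta|y_i-\hat y_i|^2.\tag{13}$$
From the definition of $q_\theta$,
$$\mathsf h(q_\theta)=\frac d2\ln(2\pi)+\ln Z+\mathbb E_\theta J(X_1)+\frac12\mathbb E_\theta|n|^2-\langle\theta,m_\theta\rangle+\Gamma(\theta).$$
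Substitute this and (12) into (13). The terms $\mathbb E_\theta|n|^2$ cancel. Using $|m_\theta|^2/2-\langle\theta,m_\theta\rangle\ge-|\theta|^2/2$, we obtain
$$\mathbb E_\theta\Big[\ell\ln2+\frac{|e|^2}2-\sum_iJ(X_i)\Big]\ge M\ln Z-M\Big(\frac{|\theta|^2}2-\Gamma(\theta)\Big)-\mathbb E_\theta\langle e,S\rangle.\tag{14}$$

**Part (a).** Take $\theta=0$. Unbiasedness gives $\mathbb E[e\mid y_1,\dots,y_M]=0$, so the last term vanishes. The left side is nonpositive, and hence $Z\le1$. ∎

### F.3. Biased Protocols

Let $\beta(\theta)=\mathbb E_\theta e$, a bounded function. The score of $q_\theta^{\otimes M}$ is $S$, so
$$\operatorname{div}\beta(\theta)=\mathbb E_\theta\langle e,S\rangle.$$
The derivatives of $\beta$ are bounded. Indeed, $q_\theta(y)\propto\exp(-J(a(y))-|y-\theta-a(y)|^2/2)$ with $a$ and $J(a)$ bounded, so the moments of $S$ are bounded uniformly in $\theta$.

Now draw $\theta\sim N(0,s^2I)$. Gaussian integration by parts and Young's inequality give
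$$\mathbb E\langle e,S\rangle=s^{-2}\,\mathbb E\langle e,\theta\rangle\le\frac\eta2\mathbb E|e|^2+\frac d{2\eta s^2}.$$
Averaging (14) yields
$$\mathbb E\Big[\ell\ln2+\frac{1+\eta}2|e|^2-\sum_iJ(X_i)\Big]\ge M\ln Z-M\,\mathbb E\Big[\frac{|\theta|^2}2-\Gamma(\theta)\Big]-\frac d{2\eta s^2}.\tag{15}$$

**Part (b).** The left side is nonpositive and $\Gamma\ge0$. Hence $M\ln Z\le Mds^2/2+d/(2\eta s^2)$. Choose $s^2=(\eta M)^{-1/2}$. ∎

**Part (c).** Here $a=\Pi$ and $\ln Z=\Lambda:=\Lambda_1(K)$. Let $u\sim q$ be independent of $\theta$. A change of variables, Jensen's inequality, and (11) with $-\theta$ give
$$\Gamma(\theta)\ge\mathbb E_u\big[\langle\theta,n(u+\theta)\rangle-\phi(u+\theta)+\phi(u)\big]\ge\frac{|\theta|^2}2-\mathbb E_u\langle\theta,z\rangle,$$
where $z=\Pi(u+\theta)-\Pi(u)$.

Write $\theta=sG$ with $s\le1$. Projections onto convex sets are firmly nonexpansive, so $|z|^2\le s\langle G,z\rangle\le\langle G,z\rangle$. Therefore
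$$\tfrac12\langle G,z\rangle\le\langle G,z\rangle-\tfrac12|z|^2\le\sup_{z'\in K-\Pi(u)}\Big\{\langle G,z'\rangle-\tfrac12|z'|^2\Big\}.$$
For fixed $u$, the exponential of the last expression has mean $e^\Lambda$, by translation invariance of $\Lambda$. The expression itself thus has mean at most $\Lambda$. It follows that
$$\mathbb E\big[|\theta|^2/2-\Gamma(\theta)\big]\le2s\Lambda.$$
Substitute $s=1/4$ and $\eta=1$ into (15). ∎

### F.4. Proof of Corollary 4.2

The function $\lambda\mapsto\Lambda_\lambda(K)$ is continuous. By (10) and rescaling, it tends to infinity as $\lambda\to0$ and to zero as $\lambda\to\infty$. Thus $\lambda_R$ exists.

If $MR\ge d$, Theorem 4.1(c) gives
$$\sup v\ge\lambda_R^2(10MR-8d-MR\ln2)\ge MR\lambda_R^2.$$
For an unbiased protocol and any $M$, apply Theorem 4.1(a) with $J$ constant on $K$. This gives $\sup v\ge2(20-\ln2)MR\lambda_R^2$.

By Theorem 3.5, one run of Algorithm 1 at scale $\lambda_R$ uses $O(R)$ expected bits and has variance at most $528R\lambda_R^2$. The average of $528$ independent runs has variance at most $R\lambda_R^2$. The workers' errors are independent and centered, so their variances add. ∎
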